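# For Which Weights Does Structural Mismatch Align Partially Overlapping Random Graphs?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kazemi, Yartseva and Grossglauser align two partially overlapping samples of a random graph $G(n,p)$ by minimizing the number of mismatched edges plus $\alpha$ times the number of unmatched edges. With node sampling rate $t$ and edge sampling rate $s$, they show that a suitable $\alpha$ works if $p\to0$ and $\lambda=nt^2ps^2\gg s^{-1}\log n$.**

We determine how far this can be improved, assuming that $p\to0$, $nt^2\to\infty$, and $s,t$ are bounded away from 1. We give necessary and sufficient conditions on $\alpha$, matching to first order apart from boundary cases, for the true matching to be the unique minimizer. For the best $\alpha$, the threshold for $\lambda$ has order $\log(nt^2)+s\log(nt)+\log(nt)/\log(1/p)$. If $nt^2=n^{\Omega(1)}$ or $s=\Omega(1)$, it is asymptotic to $\max\{\log(nt^2),s\log(nt)\}$. The term $s\log(nt)$ is a defect of the cost function: when $t$ is small, another cost can beat every $\alpha$ by an arbitrarily large factor.

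## I. Introduction

Network alignment asks for the correspondence between the nodes of two graphs when only their edges can be observed. Pedarsani and Grossglauser [9] studied it for two edge samples of one random graph. When the node sets coincide, sharp thresholds for exact recovery are known from the work of Cullina and Kiyavash [3] and Wu, Xu and Yu [12].

Under partial overlap, an estimator must also decide which nodes to leave out. Kazemi, Yartseva and Grossglauser [7] introduced a model for this situation, and a cost function in which a weight $\alpha$ governs that decision. Their sufficient condition exceeds their lower bound by at least a factor $1/s$. They remark that the weight is delicate to choose, but they prove no lower bound specific to their cost.

Later work has used other estimators. Huang, Song and Yang [6] find the information-theoretic threshold up to constant factors, by maximizing the edge overlap among matchings of the correct size, which they assume known. Ameen and Hajek [1] apply the $k$-core estimator of [4] to graphs with corrupted nodes. Unmatchable nodes and graphs of unequal size also appear in [8], [10], [11]. We know of no work that determines when the cost of [7] succeeds.

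**Contributions** Under assumption (1) below, we obtain the following.

(a) We find the range of weights that work. The true matching can lose in three ways: by deletion of one true couple, by insertion of one false couple, or to a wholly unrelated matching. We compute the threshold for each and prove that, to first order, there is no other obstruction.

(b) We optimize over the weight. For constant $t$, the cost of [7] attains the information-theoretic threshold, including its constant. The particular weight used in [7] loses an explicit factor, which tends to about $6.52$ as $s\to0$.

(c) We prove a lower bound that holds for every weight, and show that a different cost can succeed far below it.

Section II states the results, and Sections III–V prove them. Section VI concludes. Tail bounds are collected in the appendix.

## II. Model and Conditions for Perfect Matching

### A. Random Bigraph Model and Cost

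In the $G(n,p;t,s)$ model [7], two graphs $G_i(V_i,E_i)$ are sampled independently from one $G(n,p)$ graph. Each keeps every node with probability $t$, and every edge between kept nodes with probability $s$. Nodes of $V_0=V_1\cap V_2$ are *shared*, and the others are *private*. The true matching is $\pi_0=\{[u,u]:u\in V_0\}$.

All parameters may depend on $n$. Throughout, we assume for a constant $c_0>0$ that
$$p\to0,\qquad nt^2\to\infty,\qquad s,t\le1-c_0. \tag{1}$$
We write
$$m=nt^2,\quad N=nt,\quad q=ps,\quad L=\log(1/p),$$
$$d=mq,\qquad \lambda=mqs,\qquad \nu=mq^2 .$$
On average, a node has about $d$ shared neighbors. The two ends of a true couple have about $\lambda$ of them in common, and those of a false couple about $\nu$.

Let $A_e,B_e$ be the edge indicators of $G_1,G_2$. For a partial matching $\pi$, the cost $\Delta_\pi$ of [7] counts the edges of either graph that are matched to non-edges, plus $\alpha$ times the edges with an unmatched endpoint. Put $\beta=1-\alpha$ and
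$$w(x,y)=xy-\tfrac{\beta}{2}(x+y),\qquad W(\pi)=\sum_e w(A_e,B_{\pi(e)}),$$
where $e$ runs over the pairs of matched nodes of $G_1$. Then $\Delta_\pi=\alpha(|E_1|+|E_2|)-2W(\pi)$.

*Definition 1:* The weight $\alpha$ *succeeds* if, with high probability (w.h.p.), $\pi_0$ is the unique minimizer of $\Delta_\pi$ over all partial matchings. It *fails* if w.h.p. some $\pi\ne\pi_0$ has $\Delta_\pi\le\Delta_{\pi_0}$.

Weights outside the interval $1-s<\alpha<1-ps$ always fail (Section V). Unless stated otherwise, $\alpha$ lies in this interval, so that $b=\beta/s\in(p,1)$ and $\alpha\ge c_0$.

### B. Three Exponents

Let $P_1$ be the law of $(A_e,B_e)$ for a pair $e$ of shared nodes. Let $P_0$ be the law of two independent $Be(q)$ variables. Then
$$\mu:=\mathrm E_1w=qs(1-b),\qquad \mathrm E_0w=-qs(b-p).$$

*Definition 2:* Let $\varphi(\theta)=-\log\mathrm E_0e^{\theta w}$ and $\varphi_1(\theta)=-\log\mathrm E_1e^{-\theta w}$. The *deletion*, *insertion* and *replacement* exponents are
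$$K=\max_{\theta\ge0}\varphi_1(\theta),\qquad J=\max_{\theta\ge0}\varphi(\theta),\qquad \Gamma=\Big(\mu\max_{\theta\ge0}\theta\varphi(\theta)\Big)^{1/2}.$$

The first two have closed forms. With $\gamma=(1-\alpha)/(1+\alpha)$ and $D$ the binary relative entropy, differentiation gives
$$\begin{aligned}1-e^{-K}&=q(2-s)\big(1-e^{-D(\gamma\,\|\,s/(2-s))}\big),\\ 1-e^{-J}&=q(2-q)\big(1-e^{-D(\gamma\,\|\,q/(2-q))}\big).\end{aligned}\tag{2}$$

### C. Thresholds

*Theorem 3:* Assume (1) and fix $\epsilon\in(0,1)$.

1. If $mK\ge(1+\epsilon)\log m$ and $m\min\{J,\Gamma\}\ge2(1+\epsilon)\log N$, then $\alpha$ succeeds.
2. If $mK\le(1-\epsilon)\log m$, then $\alpha$ fails.
3. If $\beta d\to\infty$ and $m\min\{J,\Gamma\}\le2(1-\epsilon)\log N$, then $\alpha$ fails.

A typical false couple pays a penalty of about $\beta d$. When this is bounded, it matters that the number of common neighbors is an integer, and the threshold takes another form. Let $h(x)=x\log x-x+1$.

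*Theorem 4:* Assume (1) and $\lambda\ge(1+\epsilon)\log m$. Suppose that
$$\beta d\to z<\infty,\qquad d/\log N\to\rho\in(1,\infty],\qquad \nu=N^{-a+o(1)}.$$
Then $0\le a\le1$. If $a=0$, then $\alpha$ fails.

If $a>0$, define $z_i\ge i$, for integers $1\le i\le2/a$, by
$$ai+2\rho\,h(i/z_i)=2,$$
with $z_i=i$ when $\rho=\infty$. Let $z^*=\max_i z_i$. Then $\alpha$ succeeds if $z>z^*$. It fails if $z<z^*$, provided that $2/a$ is not an integer or $N^2\nu^{2/a}\to\infty$.

Optimizing over the weight gives the limits of the cost function.

*Corollary 5:* Assume (1), and let $\lambda^*=\max\{\log m,\ s\log N\}$.

1. Let $\Sigma=\log m+s\log N+(\log N)/L$. Some weight succeeds if $\lambda\ge20\Sigma$. Every real weight fails if $\lambda\le\Sigma/4$.
2. Suppose $(\log N)/L=o(\lambda^*)$, which holds if $m=n^{\Omega(1)}$ or $s=\Omega(1)$. Some weight succeeds if $\lambda\ge(1+\epsilon)\lambda^*$. Every real weight fails if $\lambda\le(1-\epsilon)\lambda^*$.
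3. Under the same hypothesis, the weight $\alpha=1-s(1+p)/2$ of [7] has the sharp threshold $\max\{\chi(s)\log m,\ s\log N\}$, where
$$\chi(s)=\frac{s}{(2-s)\big(1-e^{-D(s/(4-s)\,\|\,s/(2-s))}\big)}.$$
4. If $s\le\lambda\le(1-\epsilon)\frac s2\log n$, then w.h.p. there is no $\alpha>0$ for which $\pi_0$ is even one of the minimizers.

For comparison, we charge for matched pairs instead of matched edges.

*Proposition 6:* Assume (1), $\lambda\ge(1+\epsilon)\log m$ and $\lambda L\gg\log N$. Replace $w$ by $xy-b_0qs$, for a sufficiently small constant $b_0=b_0(\epsilon)>0$. Then w.h.p. $\pi_0$ is the unique maximizer of $W$.

We comment on these statements before proving them.

*The dependence on $s$.* The condition of [7] is $\lambda\gg(\log n)/s$. For constant $t$, Corollary 5 lowers it to $\lambda\ge(1+\epsilon)\log n$. No estimator works when $\lambda\le(1-\epsilon)\log m$, even if $V_0$ is revealed [3], [12]. The weight of [7] does not reach this bound: $\chi(1/2)\approx3.70$, and $\chi(s)\to2/(1-\log2)\approx6.52$ as $s\to0$.

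*The dependence on $t$.* Take $s=1/2$ and $t=n^{-\tau}$ with $1/3<\tau<1/2$. The threshold of the best weight is $\frac{1-\tau}2\log n$, whereas Proposition 6 works just above $(1-2\tau)\log n$. The ratio is unbounded as $\tau\to1/2$. By part 4 of the corollary, it remains unbounded under any tie-breaking rule.

*The window of weights.* Let $s,t$ be constant and $d\sim\rho\log n$, with $1/s<\rho<\infty$. To first order, the successful weights are given by
$$\max\{2,z_1\}/d<1-\alpha<\beta_+ .$$
Here $2\rho h(1/z_1)=1$, and $\beta_+$ is the value of $\beta$ at which $mK=\log m$ in (2).

*The third exponent.* If $m=n^{\Omega(1)}$, the condition on $\Gamma$ follows from the other two, by Lemma 7(c). In general it does not. For $p=s=1/\log n$ and fixed $b$, we have $mJ\sim b\lambda L$ and $m\Gamma\sim\sqrt{b(1-b)}\,\lambda L$. In this case replacement sets the threshold whenever $b>1/2$.

## III. Proof of Theorem 3

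We first condition on $V_1,V_2$. W.h.p. $|V_0|\sim m$, $|V_i|\le2N$, and each graph has $\Theta(N)$ private nodes. From now on $m$ denotes $|V_0|$, which changes the hypotheses only by factors $1+o(1)$. We pass to subsequences when convenient. The letters $c,C$ denote positive constants.

Suppose that $\pi$ matches a set $\mathcal C$ of $l=m-r$ nodes correctly and has $k$ false couples. Then
$$W(\pi)-W(\pi_0)=F(\pi)-T(\mathcal C). \tag{3}$$
Here $F(\pi)$ is the sum of the $kl+\binom k2$ terms of $W(\pi)$ that involve a false couple. The loss $T(\mathcal C)$ is the sum of $w(A_e,B_e)$ over the pairs in $V_0$ that are not contained in $\mathcal C$.

For part 1, we bound $T$ and $F$ separately. The correlations in $F$ involve only the shared nodes, and they cost $O(r\log m)$ in the exponent, which turns out to be negligible. A Chernoff parameter that varies with $l$ then covers everything between insertion and replacement.

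For parts 2 and 3, we construct competitors by exponential tilting and truncated second moments. Such arguments have been used for unlabeled graphs in [5], [13].

### A. Estimates on the Exponents

Let $\theta_0$ maximize $\varphi$, and let $\theta_1$ maximize $\theta\varphi(\theta)$. Then $\theta_1\ge\theta_0$. Differentiation and Jensen's inequality give
$$e^{\theta_0(1-\beta/2)}=\frac{\beta(1-q)}{\alpha q},\qquad J\le\theta_0|\mathrm E_0w|,\qquad \Gamma^2\ge\theta_0\mu J. \tag{4}$$
Also, $1-\mathrm E_1e^{-\theta w}=qs\,\kappa(\theta)$, where
$$\kappa(\theta)=1-e^{-\theta\alpha}-\tfrac{2(1-s)}s\big(e^{\theta\beta/2}-1\big).$$
With $\kappa^*=\max_{\theta\ge0}\kappa(\theta)\le1$, this gives $mK\sim\lambda\kappa^*$.

*Lemma 7:*

(a) We have $(1-b)^2/4\le\kappa^*\le(1-b)^2/\alpha^2$. If $b\to0$, then $\kappa^*\to1$.

(b) For each fixed $\eta>0$, some $\theta\ge0$ satisfies $\varphi_1(\theta)\ge(1-\eta)K$ and $\theta\mu=O(K)$.

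(c) We have $\theta_0\mu\gg\min\{J,K\}$, and hence $\Gamma\gg\min\{J,K\}$. If $b\le(1+p)/2$, then $\Gamma\ge J$.

(d) If $bL\ge1$, then $mJ\ge(2-o(1))\lambda/(s+4/(bL))$.

*Proof:* (a) We have $\kappa'(0)=1-b$ and $\kappa''\ge-2$ on $[0,1]$, which gives the lower bound. Put $y=(1-s)b/\alpha$, so that $1-y=(1-b)/\alpha$. Then
$$\kappa(\theta)\le1-e^{-\theta\alpha}-y\theta\alpha\le h(y)\le(1-y)^2 .$$
For fixed $\Theta$, we have $\kappa(\Theta)=1-e^{-\Theta\alpha}-O(b)$. Taking $\Theta$ large proves the last claim.

(b) If $b$ is below a small constant, take $\theta=\Theta$ large. Otherwise $y$ is bounded away from 0. Since $\kappa'(\theta)\le\alpha(e^{-\theta\alpha}-y)$, the maximizer of $\kappa$ is at most $\alpha^{-1}\log(1/y)=O(1-b)$. By (a), this maximizer has the required properties.

(c) By (4), $\theta_0\mu\ge J(1-b)/(b-p)$. This proves the last claim, and also the first when $b\le\sqrt p$. If $b>\sqrt p$, then $\theta_0\to\infty$ by (4), while $K=O(\mu)$ by (a).

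(d) Since $1-e^{-x}\ge x/(1+x)$, for $\theta>0$ we have
$$m\varphi(\theta)\ge m(1-\mathrm E_0e^{\theta w})\ge\frac{2(1-q)d}{1+2/(\theta\beta)}-\nu e^{\theta}. \tag{5}$$
Take $\theta=L/2$. The first term is $2(1-q)\lambda/(s+4/(bL))\ge c\lambda$, and the second is $\lambda\sqrt p$. ∎

*Lemma 8:* For $x\in[0,1]$, let $\theta=x^2\theta_0+(1-x^2)\theta_1$. Then
$$\varphi(\theta)\ge xJ,\qquad \mu\theta\varphi(\theta)\ge(1-x^2)\Gamma^2 .$$

*Proof:* The function $\varphi$ is concave, and $\varphi'(\theta_1)=-\varphi(\theta_1)/\theta_1$. Its tangent at $\theta_1$ shows that $J\le2\varphi(\theta_1)$. Hence $\varphi(\theta)\ge(1+x^2)J/2\ge xJ$. For the second claim, use $\theta\ge(1-x^2)\theta_1$ and $\varphi(\theta)\ge\varphi(\theta_1)$. ∎

### B. Lost Pairs

*Lemma 9:* Suppose $mK\ge(1+\epsilon)\log m$, and fix a small $\eta>0$. W.h.p. every $\mathcal C\subseteq V_0$ satisfies
$$T(\mathcal C)\ge c\mu rm,\qquad\text{and}\qquad T(\mathcal C)\ge(1-\eta)\mu\frac{m^2-l^2}2\quad\text{if } r>\eta m. \tag{6}$$

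*Proof:* The sum $T(\mathcal C)$ has $M_r=r(m-(r+1)/2)$ independent terms. By Lemma 7(b), for a small constant $c'$,
$$\mathrm P[T(\mathcal C)\le c'\mu M_r]\le e^{-(1-2\eta)KM_r}.$$
For $1\le r\le\eta m$ this is at most $m^{-(1+\epsilon/2)r}$, and there are at most $m^r$ sets $\mathcal C$.

For $r>\eta m$, use $|w|\le1$ and $\mathrm E_1w^2\le2qs$. Bernstein's inequality bounds the probability of a relative deviation $\eta/2$ by $2\exp(-cm\lambda(1-b)^2)$. By Lemma 7(a), $\lambda(1-b)^2\to\infty$. So we can sum over all $2^m$ sets. ∎

### C. False Pairs and Their Correlations

For a given $\theta$, the function $f=e^{\theta w+\varphi(\theta)}$ is a probability density with respect to $P_0$. In particular, $f\le q^{-2}$. Both marginals of $f$ have the density $g(x)=qf(x,1)+(1-q)f(x,0)$.

*Lemma 10:* Suppose $d\ge1$ and fix $\eta>0$. Choose a deterministic $\theta=\theta(r)\ge0$ for each $r$. W.h.p. every $\pi$ satisfies
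$$\theta F(\pi)\le(2+\eta)k\log N+23r\log m-\varphi(\theta)\Big(kl+\binom k2\Big). \tag{7}$$

*Proof:* Let $\Lambda(\pi)$ be the product of $f(A_e,B_{\pi(e)})$ over the terms of $F(\pi)$. We must show that $\Lambda(\pi)\le m^{23r}N^{(2+\eta)k}$.

Call a pair *inner* if it lies in $V_0$. The indicators of the other pairs are independent $Be(q)$ variables, and each occurs in at most one term. The conditional mean of $\Lambda(\pi)$, given all inner indicators, is therefore
$$\widetilde\Lambda(\pi)=\prod_{e,\ \pi(e)\text{ inner}}f(A_e,B_{\pi(e)})\prod_{\text{only }e\text{ inner}}g(A_e)\prod_{\text{only }\pi(e)\text{ inner}}g(B_{\pi(e)}).$$
For $r=0$ this equals 1. For $r\ge1$, it depends on $\pi$ only through $V_0\setminus\mathcal C$ and the following data for each node $u$ of that set:

- the value of $\pi(u)$ if it is shared, and otherwise whether it is private or undefined;
- whether $u$ has a private preimage.

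There are at most $(2m(m+2))^r\le m^{3r}$ possibilities.

In the first product, at most $r/2$ terms have $\pi(e)=e$; they come from transpositions. Together they contribute at most $q^{-r}\le m^r$. The other terms form the chains and cycles of [7], so they split into three classes, each consisting of independent terms of mean one.

Thus $\widetilde\Lambda(\pi)$ is at most $m^r$ times a product of five nonnegative variables of mean one. Apply Markov's inequality to each at level $m^{4r}$. Outside an event of probability at most $5\sum_{r\ge1}m^{-r}$, we obtain $\widetilde\Lambda(\pi)\le m^{21r}$ for all $\pi$.

There are at most $m^r(2N)^{2k}$ matchings with given $r,k$. By the conditional Markov inequality, the remaining error probability is at most
$$\sum_{(r,k)\ne(0,0)}m^{-r}(4N^{-\eta})^k=o(1).\qquad∎$$

### D. Sufficiency

Lemmas 8 and 10 hold for any symmetric $w$ with $\mathrm E_0w<0<\mathrm E_1w$. So does the next lemma.

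*Lemma 11:* Suppose that (6) holds w.h.p. for every small $\eta$, that $d\ge1$ and $J\le1$, and that
$$m\theta_0\mu\gg\log m,\qquad m\min\{J,\Gamma\}\ge2(1+\epsilon)\log N .$$
Then w.h.p. $\pi_0$ is the unique maximizer of $W$.

*Proof:* Take $\eta$ small in terms of $\epsilon$, and let $\pi\neq\pi_0$.

If $r\le\eta m$, use $\theta=\theta_0$ in (7). Since $lJ>(2+\eta)\log N$, we get $\theta_0F\le23r\log m$, with strict inequality if $k\ge1$. For $r=0$, this gives $F<0=T$. For $r\ge1$, (6) gives $\theta_0T\gg r\log m$, so again $F<T$.

If $r>\eta m$, put $x=l/m$ and use the $\theta$ of Lemma 8. Let $H=\theta\mu m^2(1-x^2)/2$. Then $H\ge\theta_0\mu rm/2\gg r\log m$. By (6) and (7),
$$\theta(F-T)\le k\big((2+\eta)\log N+1\big)-\varphi(\theta)kxm-\tfrac12\varphi(\theta)k^2-(1-2\eta)H .$$
Lemma 8 and the arithmetic–geometric mean inequality give
$$\varphi(\theta)kxm\ge kmx^2J,\qquad \tfrac12\varphi(\theta)k^2+(1-3\eta)H\ge(1-3\eta)km(1-x^2)\Gamma .$$
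Consequently,
$$\theta(F-T)\le k\big((2+\eta)\log N+1-(1-3\eta)m\min\{J,\Gamma\}\big)-\eta H<0.\qquad∎$$

Under the hypotheses of part 1, we have $d\ge\lambda\to\infty$, and $J=O(q)$ by (2). Lemmas 7(c) and 9 supply the other assumptions of Lemma 11. This proves part 1.

### E. Deleting One Couple

Suppose $mK\le(1-\epsilon)\log m$. For $u\in V_0$, let $S_u=\sum_{x\in V_0\setminus u}w(A_{ux},B_{ux})$. If $S_u\le0$, then deleting $[u,u]$ does not increase the cost.

Let $f_1=e^{-\theta w+K}$, where $\theta$ maximizes $\varphi_1$. Let $Q=f_1P_1$; we use the same letter for its product measures. Under $Q$, the mean of $w$ is zero and the mean of $\log f_1$ is $K$. We have $f_1(1,1)\le f_1(0,0)=e^K$. Also, $Q$ puts at most as much mass as $P_1$ outside $(0,0)$, so $f_1(1,0)\le1/(1-s)$. Hence $f_1=O(1)$.

We claim that $Q[S_u\le0]\ge c$. If $mQ(1,1)\to\infty$, this follows from the central limit theorem. If $mQ(1,1)$ is bounded, then with probability bounded below no pair takes the value $(1,1)$, and in that case $S_u\le0$.

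Let $\Lambda_u$ be the product of $f_1$ over the pairs in $S_u$, and put
$$Z_u=\Lambda_u\,1\{S_u\le0,\ \Lambda_u\le m^{1-\epsilon/2}\}.$$
By Lemma 15, $\log\Lambda_u$ has variance $O(\log m)$ under $Q$. Thus $\mathrm EZ_u\ge c-o(1)$, while $\mathrm EZ_u^2\le m^{1-\epsilon/2}$.

For $u\ne v$, the variables $Z_u,Z_v$ are independent given $(A_{uv},B_{uv})$, and their conditional means are bounded. That pair equals $(0,0)$ with probability $1-O(q)$, so the covariance is $O(q)$. Therefore $\sum_uZ_u$ has mean $\Omega(m)$ and variance $o(m^2)$. It is positive w.h.p., which proves part 2.

### F. Inserting One Couple

For private nodes $u\in V_1$ and $v\in V_2$, adding $[u,v]$ to $\pi_0$ changes $W$ by
$$S_{uv}=\sum_{x\in V_0}w(A_{ux},B_{vx}).$$

*Lemma 12:* If $d\le(1-\epsilon)\log N$, then every real weight fails.

*Proof:* Private nodes have no shared neighbor independently, each with probability $(1-q)^m\ge N^{-1+\epsilon/2}$. W.h.p. both graphs contain such a node, and these two nodes give $S_{uv}=0$. ∎

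Write $I(f)$ and $I(g)$ for the relative entropies of the densities in Section III-C. Since $P_0$ is a product measure,
$$I(g)\le I(f)/2. \tag{8}$$

*Lemma 13:* If $\beta d\to\infty$ and $mJ\le2(1-\epsilon)\log N$, then w.h.p. some $S_{uv}\ge0$.

*Proof:* Let $D_0=D(\gamma\,\|\,q/(2-q))$. If $D_0\to\infty$, then $mJ\sim2d$ by (2), and the proof of Lemma 12 applies. So assume that $D_0$ is bounded.

Take $\theta=\theta_0$ and $Q=fP_0$. Then $\mathrm E_Qw=0$, $I(f)=J$, and
$$mQ(1,1)=\gamma\,d(2-q)e^{J-D_0}\to\infty .$$
By the central limit theorem, $Q[S_{uv}\ge0]\to1/2$. The largest value of $f$ is $f(1,1)$, and
$$J=\mathrm E_0h(f)\ge Q(1,1)\big(\log f(1,1)-1\big).$$
Hence $\log\max f=o(\log N)$.

Let $\Lambda_{uv}$, $\Lambda_u$ and $\Lambda_v$ be the products over $x\in V_0$ of $f(A_{ux},B_{vx})$, $g(A_{ux})$ and $g(B_{vx})$. By Lemma 15, their logarithms have variance $o(\log^2N)$ under $Q$. By (8), the variable
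$$Z_{uv}=\Lambda_{uv}\,1\{S_{uv}\ge0,\ \Lambda_{uv}\le N^{2-\epsilon},\ \max(\Lambda_u,\Lambda_v)\le N^{1-\epsilon/2}\}$$
therefore has mean $1/2+o(1)$.

We have $\mathrm EZ_{uv}^2\le N^{2-\epsilon}$. For $v\ne v'$, conditioning on the edges at $u$ gives $\mathrm EZ_{uv}Z_{uv'}\le N^{1-\epsilon/2}$, and the same holds with the two graphs exchanged. Disjoint couples are independent. So $\sum Z_{uv}$ has mean $\Theta(N^2)$ and variance $O(N^{4-\epsilon/2})$. ∎

### G. Replacing the Whole Matching

To finish part 3, we may assume, by part 2 and Lemma 13, that
$$mK\ge\tfrac12\log m,\qquad mJ\ge(2-\epsilon)\log N,\qquad m\Gamma\le2(1-\epsilon)\log N .$$
Then $\Gamma<J$, so $\theta_0\mu\le\Gamma$ by (4). Lemma 7(c) now forces $\log m=o(\log N)$. As in Lemma 9, $W(\pi_0)\sim\mu m^2/2$ w.h.p. We find a matching of private nodes with a larger score.

Take $\theta=\theta_1$ and $Q=fP_0$, and abbreviate $\varphi=\varphi(\theta_1)\in[J/2,J]$. Stationarity of $\theta\varphi(\theta)$ gives $\mathrm E_Qw=\varphi/\theta_1$ and $I(f)=2\varphi$. Moreover, $f,g\le e^{B}$ with $B=2\log m=o(\log N)$.

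Let $\eta=\epsilon/2$ and $k=\lfloor2(1-\eta)(\log N)/\varphi\rfloor$. Then $k\to\infty$ and $k=O(m)$. In each graph, fix $k$ disjoint blocks of private nodes, all of size $M=N^{1-o(1)}$. A *candidate* $\sigma$ consists of couples $[u_i,v_i]$, $1\le i\le k$, taken from the $i$-th blocks.

Let $\Lambda_\sigma$ be the product of $f$ over the $\binom k2$ terms of $W(\sigma)$. Then $\log\Lambda_\sigma=\theta_1W(\sigma)+\varphi\binom k2$. By Lemma 15, with $Q$-probability $1-o(1)$,
$$W(\sigma)\ge(1-o(1))\frac{\varphi k^2}{2\theta_1}\ge(1-o(1))\Big(\frac{1-\eta}{1-\epsilon}\Big)^2\frac{\mu m^2}2. \tag{9}$$

Suppose that another candidate $\sigma'$ shares the node $u_i$ with $\sigma$ exactly for $i\in X$, and the node $v_i$ exactly for $i\in Y$. Let $H_{X,Y}$ be the conditional mean of $\Lambda_{\sigma'}$ given the indicators used by $\sigma$. It has a factor $f$ for each index pair contained in both $X$ and $Y$, and a factor $g$ for each index pair contained in just one of them. With $j=|X|+|Y|$, (8) gives
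$$\mathrm E_Q\log H_{X,Y}\le\varphi\Big[\binom{|X|}2+\binom{|Y|}2\Big]\le(1-\eta)\,j\min\{1,j/k\}\log N .$$

For $j\ge1$, choose $\zeta$ with $e^{2\zeta B}=(1+\eta/4)\max\{1,k/j\}$. Lemma 15 yields
$$Q\big[H_{X,Y}>N^{(1-\eta/2)j}\big]\le\exp\big(-\tfrac14\eta\zeta j\log N\big).$$
There are at most $(2ek/j)^j$ choices of $(X,Y)$ for each $j$. Since $(\log N)/B\to\infty$, these probabilities sum to $o(1)$.

Call $\sigma$ *good* if it satisfies (9) and $H_{X,Y}\le N^{(1-\eta/2)j}$ for all $X,Y$. Let $Z$ be the average of $\Lambda_\sigma1\{\sigma\text{ good}\}$ over all candidates. Then $\mathrm EZ=1-o(1)$. As $k=N^{o(1)}$,
$$\mathrm EZ^2\le\sum_{X,Y}\big(N^{1-\eta/2}/M\big)^{|X|+|Y|}=\big(1+N^{1-\eta/2}/M\big)^{2k}=1+o(1).$$
So a good candidate exists w.h.p., and by (9) it beats $\pi_0$. This completes the proof of Theorem 3. ∎

## IV. Proof of Theorem 4

Since $d^2/m=\nu<\beta d$, we have $0\le a\le1$.

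### A. Failure

*Lemma 14:* Suppose that $d\to\infty$ and $\beta d\to z<\infty$. Fix an integer $i\ge1$ and $x\in(0,1]$ with $xz<i$. W.h.p. some $S_{uv}>0$ in each of the following cases:

1. $x=1$ and $N^2\nu^i\to\infty$;
2. $d\sim\rho\log N$, $\nu=N^{-a+o(1)}$ and $ai+2\rho h(x)<2$.

*Proof:* Choose $0<\eta<x$ with $(x+\eta)z<i$. In each graph, keep the private nodes whose number of shared neighbors is within $\eta d$ of $xd$. W.h.p. there are $\Theta(N)$ of them in case 1, and at least $N^{1-\rho h(x)-o(1)}$ in case 2.

Given these degrees, the neighborhoods are independent uniform subsets of $V_0$. Since $\nu=O(1)$, each couple has at least $i$ common neighbors with probability $\Omega(\nu^i)$. These events are pairwise independent, and their expected number diverges. So w.h.p. one of them occurs, and that couple has $S_{uv}\ge i-\beta(x+\eta)d>0$. ∎

If $a=0$, use case 1 with any $i>z$. If $a>0$ and $z<z^*$, pick $i$ with $z<z_i$. When $z<i$, use case 1. Otherwise, use case 2 with $i/z_i<x<i/z$.

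### B. Success

Let $a>0$ and $z>z^*$. Here $b=\beta d/\lambda\to0$, so $mK\sim\lambda$, and Lemma 9 gives $T(\mathcal C)\ge c\lambda r$.

Take $\theta=\frac12\log(1/\nu)=\Theta(\log N)$. By (5), $m\varphi(\theta)\ge c\log N$. Lemma 10 gives, for all $\pi$,
$$F(\pi)\le C(k+r)-ck(k-1)/m. \tag{10}$$
Any $\pi$ with $F(\pi)\ge T(\mathcal C)$ therefore has $k\le C_1m$ and $r\le C_1m/\lambda=o(m)$, for a constant $C_1$. We consider only such $\pi$.

Let the *base* $\pi'$ consist of the couples of $\pi$ that have at least one shared end. It has $(1+o(1))m$ couples, of which at most $2r$ are false. Thus $F(\pi')\le Cr$ by (10). There are at most $N^{4r}$ bases for each $r$.

*One additional couple.* Fix a base and a couple of private nodes outside it. Let $R$ be the change in $W$ when this couple is added to the base. Then $R\le X-\beta Y/2$, where $X$ counts its common edges to the base and $Y$ its mismatched ones.

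The variable $Y$ is binomial with mean $(2+o(1))d$. Since $q^2/\nu=1/m$, we have $\mathrm E[\nu^{-X}\mid Y]=O(1)$. Hence, for a constant $c_1>0$,
$$\mathrm E\,\nu^{-\lfloor R\rfloor}\le C\,\mathrm E\,\nu^{\lceil\beta Y/2\rceil}\le C\sum_{i\ge0}\nu^i\,\mathrm P[Y\le2i/\beta]\le N^{-2-2c_1}. \tag{11}$$
In the last step, the terms with $i>2/a$ are bounded by a geometric series. For $0\le i\le2/a$, the Chernoff bound gives the exponent $ai+2\rho h(i/z)$. This exceeds 2 because $z>z^*$ and $\rho>1$.

*Connected sets of couples.* Join two additional couples if the corresponding pair is an edge in both graphs. Consider a set of $j\le C_1m$ disjoint couples, with changes $R_1,\dots,R_j$ and with $e$ joins. Define its *gain* to be $\sum_iR_i+e$, and put
$$S=\sum_i\lfloor R_i\rfloor+e+j-1 .$$
The gain is less than $S+1$. Since $S$ is an integer, a nonnegative gain forces $S\ge0$.

Give the set the *mass* $N^{c_1j}\nu^{-S}$ if it is connected, and zero otherwise. Summing over spanning trees gives
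$$\mathrm E\big[\nu^{-e}1\{\text{connected}\}\big]\le j^{j-2}m^{-(j-1)}(1+1/m)^{j^2/2}.$$
Now use (11), independence, and $m\nu=d^2\ge1$. The expected total mass of all sets is at most
$$\sum_{1\le j\le C_1m}\frac{(2N)^{2j}}{j!}\,N^{-(2+c_1)j}\,j^{j-2}\exp(C_1j)=o(1).$$

Define the mass of a family of node-disjoint sets as the product of their masses. Node-disjoint sets are independent, so the total mass of all nonempty families also has mean $o(1)$, uniformly in the base. By Markov's inequality and a union bound, w.h.p. every nonempty family, over every base, has mass less than $N^{5r}$.

*Conclusion.* The difference $F(\pi)-F(\pi')$ is at most the sum of the gains of the connected components of $\pi\setminus\pi'$. Apply the mass bound to the family of components with nonnegative gain.

If $r=0$, that family must be empty, so $F(\pi)<0$ unless $\pi=\pi_0$. If $r\ge1$, the family satisfies $\sum(S+1)\le Cr$. Then $F(\pi)\le Cr<T(\mathcal C)$, because $\lambda\to\infty$. ∎

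## V. Proofs of Corollary 5 and Proposition 6

### A. Weights Outside the Interval

The scores $S_u$ and $S_{uv}$ are nonincreasing in $\beta$. If $\beta\ge s$, compare with a $\beta'<s$ so close to $s$ that $mK\le1$, and apply Section III-E.

If $\beta\le q$, compare with a $\beta'\in(q,2q)$ for which $mJ\le1$. By Lemma 12 we may assume that $d\to\infty$. If $\nu\to\infty$, apply Lemma 13. Otherwise apply case 1 of Lemma 14, with $i=1$ if $\nu\to0$, and with $i$ large if $\nu$ has a positive limit. Thus all these weights fail.

### B. Proof of Corollary 5

*Lower bounds in parts 1 and 2.* Since $mK\le(1+o(1))\lambda$, every weight fails if $\lambda\le(1-\epsilon)\log m$. By Lemma 12, every weight fails if $\lambda\le(1-\epsilon)s\log N$.

For part 1, it remains to treat the case $\frac34\log m\le\lambda\le\frac34(\log N)/L$. If $\beta d\to\infty$, then (4) gives $mJ\le\lambda\theta_0\le(2+o(1))\lambda L$, and Lemma 13 applies. If $\beta d$ is bounded, note that $L=o(\log N)$. So $\nu=\lambda p\ge N^{-o(1)}$, and case 1 of Lemma 14 applies.

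*Upper bounds in parts 1 and 2.* For part 1, take $b=1/2$. Lemma 7 gives
$$mK\ge\lambda/16,\qquad m\Gamma\ge mJ\ge(2-o(1))\frac{\lambda}{s+8/L}.$$
For part 2, let $b\to0$ so slowly that $bL\ge1$ and $b\lambda L\gg\log N$. Then $mK\sim\lambda$ and $m\Gamma\ge mJ\ge(2+\epsilon)\log N$. Theorem 3 applies in both cases.

*Part 3.* Here $b=(1+p)/2$, so $\Gamma\ge J$, and $J$ is bounded below as in part 2. Replacing $b$ by $1/2$ changes $\kappa$ by $O(p)$ on bounded intervals, and the maximizers of $\kappa$ are bounded. Hence (2) gives $mK\sim\lambda/\chi(s)$. Now apply Theorem 3 and Lemma 12.

*Part 4.* Here $1\le d\le\frac12(1-\epsilon)\log n$. A private node has exactly one shared neighbor with probability at least $n^{-1/2+\epsilon/3}$. Since $N\sim\sqrt{nm}$, w.h.p. each graph has at least $c\sqrt m\,n^{\epsilon/3}$ such nodes.

A couple of these nodes has the same neighbor with probability $1/m$, and these events are pairwise independent. W.h.p. one of them occurs. That couple has $S_{uv}=\alpha>0$ for every $\alpha>0$. ∎

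### C. Proof of Proposition 6

Choose $b_0<1/2$ with $(1+\epsilon)h(2b_0)>1+\epsilon/2$. Now $\mu=(1-b_0)qs$, and $T(\mathcal C)$ is a $\mathrm{Bin}(M_r,qs)$ variable minus $b_0qsM_r$. Thus
$$\mathrm P[T(\mathcal C)\le b_0qsM_r]\le e^{-h(2b_0)qsM_r},$$
and (6) follows as in Lemma 9.

Next, $\varphi(L/2)\ge qs(b_0L/2-\sqrt p)$, so $mJ\gg\log N$. Also, $J=D(b_0qs\,\|\,q^2)\le pL=o(1)$. Finally, $J\le\theta_0|\mathrm E_0w|\le\theta_0\mu$. This gives $\Gamma\ge J$ and $m\theta_0\mu\gg\log m$, so Lemma 11 applies. ∎

## VI. Conclusion

Under (1), and apart from boundary cases, we have determined to first order which weights make the true matching the unique minimizer of the structural mismatch. The factor $1/s$ in [7] can be removed, and for constant $t$ a well-chosen weight is optimal. For small $t$, the cost has a weakness that no weight repairs. A private node with few shared neighbors pays almost nothing for being matched, and this forces $\lambda\ge(1-o(1))s\log(nt)$.

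We have not treated constant $p$, the limits $s\to1$ and $t\to1$, or the critical windows. The results concern exact minimizers and do not provide an efficient algorithm.

## Appendix: Concentration Lemmas

We use three standard facts; see [2] for the first two.

- *Bernstein's inequality.* If $S$ is a sum of independent centered variables bounded by 2 in absolute value, with total variance $V$, then $\mathrm P[|S|\ge y]\le2\exp(-y^2/(2V+4y/3))$.
- *Chernoff's bound.* If $Y$ is binomial with mean $M$ and $0\le x\le1$, then $\mathrm P[Y\le xM]\le e^{-Mh(x)}$.
- *A matching lower bound.* If, in addition, $M\to\infty$ and the success probability tends to zero, then Stirling's formula gives $\mathrm P[|Y-xM|\le\eta M]\ge e^{-M(h(x)+o(1))}$ for fixed $x,\eta>0$.

*Lemma 15:* Let $Q=fP$ be a probability measure with $f\le e^B$ and $B\ge1$. Let $I=\mathrm E_Q\log f$. Then, for every $\zeta>0$,
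$$\mathrm E_Q\log^2f\le4BI,\qquad \log\mathrm E_Qf^{\zeta}\le\zeta e^{2\zeta B}I .$$

*Proof:* The functions $h(y)$, $y\log^2y$ and $y^{1+\zeta}-1-(1+\zeta)(y-1)$ vanish at $y=1$, as do their first derivatives. On $(0,e^B]$ we have $h''(y)=1/y$, and the other two second derivatives are at most $4B/y$ and $\zeta e^{2\zeta B}/y$. Those two functions are therefore at most $4Bh(y)$ and $\zeta e^{2\zeta B}h(y)$, respectively. Substitute $y=f$ and integrate against $P$, using $\mathrm E_Ph(f)=I$ and $\log(1+x)\le x$. ∎
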